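# Sampling Rounds and the Long Horizon Barrier in Reinforcement Learning with Latent Low-Rank Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the action-value matrices of near-optimal policies have low rank, a generative model yields an $\epsilon$-optimal policy from a number of samples linear in $|S|+|A|$ and polynomial in the horizon $H$. Unless the transition kernel is also low rank, the known algorithms return to the simulator repeatedly to run the policy learned so far. We ask how many rounds of sampling are needed. Let $|S|=|A|=n$, and let the rank and incoherence be constant. If the low-rank assumption covers the $\epsilon$-optimal *deterministic* policies, the sample complexity with $R$ rounds and constant $\epsilon$ is $n\min\{n,2^{\Theta(H/R)}\}$, up to factors polynomial in $H$ and $\log n$. The lower bound holds with rank two, a constant suboptimality gap and a known kernel. If the assumption covers the $\epsilon$-optimal *stochastic* policies, one round of $\tilde O(nH^5/\epsilon^2)$ samples suffices, with no dependence on a condition number, and this is optimal among one-round learners when $n\ge H$. We also show that passing from deterministic to stochastic policies can multiply the rank by $2^{H-1}$, and by no more.

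## 1 Introduction

Learning a near-optimal policy in a tabular Markov decision process (MDP) takes a number of samples proportional to $|S||A|$. With a generative model, all of these samples can be requested at once: the learner queries every state-action pair equally often and plans afterwards [1]. This is valuable when simulations run in parallel or experiments must be commissioned in batches.

**MDPs with Low Rank Structures.** Shah, Song, Xu and Yang [11] replaced $|S||A|$ by $|S|+|A|$ when $Q^*$ is a low-rank matrix, but their errors grow geometrically with the horizon. Sam, Chen and Yu [10] found two ways past this barrier. If the kernel has low Tucker rank, their algorithm LR-EVI needs only one batch of samples. If only the value matrices are low rank, they assume a suboptimality gap, or low rank for all $\epsilon$-optimal policies. Their algorithm LR-MCPI then collects $H$ successive batches of rollouts, each following the policy computed from the earlier batches.

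Their lower bound does not show that this interaction is necessary, because it forbids the learner from querying one entry of a $2\times2$ matrix. We let the learner query any entry and ask: *how many rounds of sampling does it take to overcome the long horizon barrier?*

**Our Contributions.** The answer depends on how one reads the assumption that all $\epsilon$-optimal policies have low-rank $Q$ functions [10, Assumption 3]. Policies in [10] may be stochastic, but the analysis of LR-MCPI and the example illustrating the assumption involve only deterministic ones.

Under the deterministic reading, $R$ rounds divide the exponent of the barrier by $\Theta(R)$ and can do no better. In particular, a learner with $o(n^2)$ samples needs at least $H/\log_4 n-2$ rounds. Under the stochastic reading, one round suffices, and we determine its optimal sample complexity. Table 1 summarizes the results.

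| Low-rank assumption | Rounds | Sample complexity |
|---|---|---|
| $Q^*$ with a gap, or $\epsilon$-optimal deterministic policies (Theorems 4, 8) | $R$ | $n\min\{n,2^{\Theta(H/R)}\}$ |
| All deterministic policies (Theorem 5) | $1$ | $\Omega(n\min\{n,4^H\})$ |
| $\epsilon$-optimal stochastic policies, $n\ge H$ (Theorems 9, 10) | $1$ | $\tilde\Theta(nH^5/\epsilon^2)$ |
| $\epsilon$-optimal policies [10] | $H$ batches of rollouts | $\tilde O(nH^6/\epsilon^2)$ |
| Kernels and rewards [10] | $1$ | $\tilde O(nH^5/\epsilon^2)$ |

*Table 1: Rank and incoherence are constant. The first row takes $\epsilon$ constant and omits factors polynomial in $H$ and $\log n$. The last two rows also need a bounded condition number.*

## 2 Related Work

**Low Rank Structure with respect to States and Actions.** Stojanovic, Jedra and Proutiere [12] study discounted MDPs in which every deterministic policy has a low-rank value matrix. They weaken incoherence to bounded spikiness, using adaptive sampling and rollouts. Xi, Yu and Chen [17] learn from offline data when the kernel has low Tucker rank. We know of no earlier lower bound on the number of rounds in these models.

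**Limited Adaptivity.** With linear features, batch learning can be exponentially harder than online learning [18]. Johnson, Pike-Burke and Rebeschini [8] show that $\Omega(\log\log d)$ batches can be necessary in dimension $d$. Huang et al. [7] prove a nearly linear-in-$H$ bound on the number of deployments, where the difficulty is reaching unexplored states. A generative model removes that difficulty. Our main construction combines pointer chasing [9] with a hidden action whose only other trace is an exponentially weak reward, a device used in [10, 15].

**All-Policy Realizability.** For known linear features, Weisz, György and Szepesvári [16] introduced the idea of skipping states where the action barely matters. Tkachuk, Weisz and Szepesvári [13] applied it to offline data. Zheng [19] realizes pessimistic value estimates exactly as the values of a stochastic witness policy. Our one-round algorithm rests on this witness idea. We add the treatment of unknown factors, and a variance analysis that gives the optimal power of $H$.

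## 3 Preliminaries

An MDP has finite spaces $S$ and $A$, horizon $H$, kernels $P_h$, and rewards in $[0,1]$ with means $r_h$. A policy consists of maps $\pi_h:S\to\Delta(A)$. Its action-value function is the $|S|\times|A|$ matrix $Q_h^\pi=r_h+P_hV_{h+1}^\pi$, where $V^\pi_{H+1}=0$. The policy is $\epsilon$-optimal if $V_h^*(s)-V_h^\pi(s)\le\epsilon$ for all $s$ and $h$. The suboptimality gap is the smallest positive value of $V_h^*(s)-Q_h^*(s,a)$. A query $(h,s,a)$ returns an independent reward and next state.

**Definition 1 (Rounds).** In each round, an *$R$-round learner* submits a list of queries and then receives all the answers. The list may depend on internal randomness and on earlier rounds. After round $R$ the learner outputs a policy. It *uses $T$ samples* if its lists never contain more than $T$ queries in total.

**Definition 2 (Regular Matrices).** Let $\mu\ge1$ and $1\le d\le\min\{|S|,|A|\}$. A matrix is *$(d,\mu)$-regular* if it has rank at most $d$ and its compact singular value decomposition $U\Sigma W^\top$ satisfies $\|U_s\|_2^2\le\mu d/|S|$ and $\|W_a\|_2^2\le\mu d/|A|$ for all $s,a$.

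**Notation.** We write $\|\cdot\|_\infty$ for the largest absolute entry, $y_+=\max\{y,0\}$, and $\mu_0$ for a sufficiently large absolute constant. All sample lower bounds have $|S|=|A|=n\ge21$. A learner *solves* a family of MDPs to accuracy $\epsilon$ if, on each member, it outputs an $\epsilon$-optimal policy with probability at least $0.9$. We use Pinsker's inequality and the Bernoulli divergence bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

## 4 Information Theoretic Lower Bound

We divide the horizon into blocks and hide one rewarding state-action pair in each. The row of this pair in one block determines its column in the next.

Let $H\ge2(R+2)$, and put
$$K=R+2,\qquad \ell=\lfloor H/K\rfloor-1,\qquad m=\lfloor(n-1)/2\rfloor .$$
There are *pointer states* $p_1,\dots,p_m$ and *work states* $w_1,\dots,w_m$. The remaining states are absorbing sinks with zero reward. Actions $1,\dots,m$ are *live* and the rest are *idle*. The MDP is indexed by $x_1,\dots,x_K\in[m]$, and we set $x_0=1$. In this construction, mean rewards and values are written in units of $1/8$.

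Block $j\in[K]$ consists of the steps $h_j-t$ for $0\le t\le\ell$, where $h_j=H-(j-1)(\ell+1)$.

*Seed step ($t=0$).*

- Every action takes $p_i$ to $w_i$. The reward is $0$ if $j>1$, and $2+4\cdot\mathbb 1[i=x_0]$ if $j=1$.
- Every action takes $w_i$ to a sink. Idle actions pay $0$. Live actions pay a Bernoulli reward with mean $2+4\cdot2^{-\ell}\mathbb 1[i=x_j]$ units.

*Doubling steps ($1\le t\le\ell$).*

- State $p_i$ stays where it is and pays $0$.
- At $w_i$, an idle action pays $6/7$ and leads to a sink.
- At $w_i$, a live action $a$ leads to $w_i$, $p_a$ or a sink with probabilities $\frac14,\frac14,\frac12$. It pays $0$, except that the *hidden pair* $(w_{x_j},x_{j-1})$ pays $7\cdot2^{t-1-\ell}$.

At any steps preceding block $K$, all transitions lead to a sink. There, pointer states pay $1$, work states pay $1$ under live actions, and all other rewards are $0$. The kernel does not depend on $x$.

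**Lemma 3.** At step $h_j-t$,
$$V^*(p_i)=2+4\cdot\mathbb 1[i=x_{j-1}],\qquad V^*(w_i)=2+4\cdot2^{t-\ell}\,\mathbb 1[i=x_j].$$
For $t\ge1$, the unique optimal action at every work state is $x_{j-1}$. The suboptimality gap is at least one unit. Every $Q_h^*$ has rank two, is $(2,\mu_0)$-regular, and has condition number $O(1)$.

The proof is in Appendix A.

**Theorem 4.** Any $R$-round learner that solves this family to accuracy $1/32$ uses
$$T=\Omega\big(n\min\{n,\,4^{H/(R+2)}\}\big)$$
samples, even if it knows the transition kernel.

*Proof.* Draw $x_1,\dots,x_K$ independently and uniformly. Let $\hat x$ be the most likely action of the output policy at state $w_1$ and step $h_K-1$. The gap is at least $1/8$, so a $1/32$-optimal policy plays $x_{K-1}=x_{R+1}$ there with probability at least $3/4$. Hence $\hat x=x_{R+1}$ with probability at least $0.9$.

Call a query in round $i$ *early* if it concerns a block $j>i$. Let $F$ be the event that $\hat x=x_{R+1}$ or some early query hits a hidden pair. We compare the real experiment with two others:

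- In the *censored* experiment, early queries to hidden pairs return reward $0$.
- In the *blind* experiment they also return $0$. In addition, the term $4\cdot2^{-\ell}$ is removed from the seed rewards of early queries.

The real and censored experiments coincide until an early query hits a hidden pair. Therefore $\mathbb P_{\rm cens}(F)=\mathbb P_{\rm real}(F)\ge0.9$.

In the blind experiment, the rule for answering round $i$ involves only $x_0,\dots,x_i$. The queries of round $i$ are therefore independent of $(x_i,\dots,x_K)$. For $j>i$, the pair $(x_j,x_{j-1})$ is uniform on $[m]^2$ given these queries. So each early query hits a hidden pair with probability at most $m^{-2}$, and hits the seed row $w_{x_j}$ of its block with probability at most $m^{-1}$. Likewise, $\hat x$ is independent of $x_{R+1}$. Thus
$$\mathbb P_{\rm blind}(F)\le\frac1m+\frac T{m^2}.$$
The chain rule, applied to the joint law of $x$ and the transcript, gives
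$$\mathrm{KL}(\mathbb P_{\rm blind}\,\|\,\mathbb P_{\rm cens})\le\frac Tm\,\mathrm{kl}\Big(\frac14,\frac14+2^{-\ell-1}\Big)\le\frac{4T}{3m4^{\ell}} .$$
By Pinsker's inequality,
$$0.9\le\frac1m+\frac T{m^2}+\sqrt{\frac{T}{m4^\ell}} .$$
Since $m\ge10$, either $T\ge0.4m^2$ or $T\ge0.16\,m4^\ell$. Finally, $\ell\ge H/(R+2)-2$. ∎

The bound also holds if a round may contain rollouts of Markov policies, with each transition counted as a sample. A learner that knows the kernel can draw those trajectories itself and query their rewards in one list.

The construction has a simple operational reading. A learner that knows $x_{j-1}$ can scan one column and find $x_j$ with $m$ queries. A learner that does not must either search $m^2$ pairs or detect a bias of order $2^{-\ell}$ in one of $m$ rows. Each cheap round therefore advances by one block.

Theorem 4 controls only the optimal $Q$ function. For one round, the barrier survives even when all deterministic policies are controlled, as they are in [12].

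**Theorem 5.** For $H\ge4$ there is a family of MDPs in which $Q_h^\pi$ has rank three, is $(3,\mu_0)$-regular, and has condition number $O(1)$, for every deterministic $\pi$ and every $h$. Any one-round learner that solves it to accuracy $1/32$ uses $\Omega(n\min\{n,4^H\})$ samples.

The proof is in Appendix A.

## 5 Assumptions

We now state the two readings of [10, Assumption 3], with incoherence included.

**Assumption D (Deterministic Policies).** For every $\epsilon$-optimal deterministic policy $\pi$ and every $h$, the matrix $Q_h^\pi$ is $(d,\mu)$-regular.

**Assumption S (Stochastic Policies).** The same holds for every $\epsilon$-optimal policy, deterministic or not.

If the gap exceeds $\epsilon$, every $\epsilon$-optimal deterministic policy is optimal, so Assumption D only asks that each $Q^*_h$ be regular. In particular, the family of Theorem 4 satisfies Assumption D for every $\epsilon<1/8$. Assumption S is far more rigid.

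**Proposition 6.** Fix $h$. Suppose that, for some $\epsilon>0$, every $\epsilon$-optimal policy has $\operatorname{rank}Q_h^\pi\le d$. Then every policy does.

Suppose also that $Q_h^*=U\Sigma W^\top$ has rank exactly $d$, and that state $x$ has a suboptimal action at step $h+1$. Then $P_h(x|\cdot,\cdot)=UX^\top+YW^\top$ for some matrices $X,Y$.

When every state has a suboptimal action at step $h+1$, the kernel $P_h$ is therefore a sum of two tensors with Tucker ranks at most $(|S|,d,|A|)$ and $(|S|,|S|,d)$. These are the two types assumed in [10], so this is a partial converse to [10, Proposition 4]. Deterministic policies control the rank much more weakly.

**Proposition 7.** If every deterministic policy has $\operatorname{rank}Q_h^\pi\le d$, then every policy has $\operatorname{rank}Q_h^\pi\le2^{H-h}d$.

The factor is sharp. For all $d,H\ge2$ there is an MDP with $|S|=|A|=2^{H-1}d$ in which deterministic policies have rank at most $d$ at all steps, while the uniform policy has a nonsingular $Q_1^\pi$.

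Both propositions are proved in Appendix B.

## 6 Algorithm

We give two variants of LR-EVI [10, 11]. *Batched value iteration* (LR-BVI) lets the error grow for about $H/R$ steps and then resets it by sampling the policy learned so far. *Thresholded value iteration* (LR-TVI) never samples the learned policy. It starts from the directly estimated value of a fixed action $a_0$, and credits another action only with the part of its estimated advantage that exceeds a threshold $\tau$.

### 6.1 Formal Algorithm Statement

**Hyperparameters:** sample sizes $N\le N^\#$, a threshold $\tau$, a failure probability $\delta$, and
$$\iota=\log(6H^2|S||A|/\delta),\qquad k=\lceil8\mu d\iota\rceil,\qquad\Lambda=\sqrt{2\mu d}.$$

**Anchors:** Independently for each $h$, form $S_h^\#$ and $A_h^\#$ from $k$ independent uniform draws each. Let $\Omega_h=(S_h^\#\times A)\cup(S\times A_h^\#)$ and $\Omega_h^\#=S_h^\#\times A_h^\#$.

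**Sampling:**

- **(a) LR-BVI** splits the horizon into at most $R$ segments of at most $\lceil H/R\rceil$ steps. It spends one round on each segment, starting with the last. In that round it takes $N$ samples at each pair in $\Omega_h$, for every $h$ in the segment. It also takes $N$ fresh samples at $(t,s,\hat\pi_t(s))$ for every state $s$ and every step $t$ after the segment. Before processing the segment, it recomputes $\hat V_t(s)$ at those steps, going backwards, as the average of $r+\hat V_{t+1}(s')$ over the fresh samples.
- **(b) LR-TVI** uses one round. For every $h$, it takes $N^\#$ samples at each pair in $\Omega_h^\#\cup(S\times\{a_0\})$, and $N$ samples at each other pair in $\Omega_h$.

Set $\hat V_{H+1}=0$, and let $\mathrm{clip}_h$ be projection onto $[0,H-h+1]$. For $h=H,\dots,1$:

- **Step 1:** At each sampled pair, let $\hat Q_h(s,a)$ be the average of $r+\hat V_{h+1}(s')$.
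- **Step 2:** Compute $\bar Q_h=\texttt{ME}(\hat Q_h)$ and $\hat a(s)\in\arg\max_a\bar Q_h(s,a)$.
- **Step 3(a):** LR-BVI sets $\hat\pi_h(s)=\hat a(s)$ and $\hat V_h(s)=\mathrm{clip}_h\,\bar Q_h(s,\hat a(s))$.
- **Step 3(b):** LR-TVI sets
$$\hat V_h(s)=\max\big\{\hat Q_h(s,a_0),\ \mathrm{clip}_h\big(\bar Q_h(s,\hat a(s))-\tau\big)\big\}.$$
It takes $\hat\pi_h(s)=a_0$ if the first term attains the maximum, and $\hat\pi_h(s)=\hat a(s)$ otherwise.

In both algorithms $0\le\hat V_h\le H-h+1$ always holds.

### 6.2 Matrix Estimation Subroutine

We regress each row on the anchor rows under an $\ell_1$ constraint, as is done for synthetic controls [2]. For each $s$, the subroutine $\texttt{ME}$ solves the linear program
$$\hat\lambda_s\in\arg\min_{\|\lambda\|_1\le\Lambda}\big\|\hat Q(s,A^\#)-\lambda^\top\hat Q(S^\#,A^\#)\big\|_\infty$$
and returns $\bar Q(s,\cdot)=\hat\lambda_s^\top\hat Q(S^\#,\cdot)$. It never inverts the anchor submatrix, and its guarantee involves no condition number.

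## 7 Main Results

Throughout this section $\epsilon,\delta\in(0,1)$. The hyperparameters are specified in Appendix D.

**Theorem 8.** Under Assumption D, for every $R\in[H]$, LR-BVI returns an $\epsilon$-optimal policy with probability at least $1-\delta$. It uses at most $R$ rounds, and its sample complexity is
$$\tilde O\Big((20\mu d)^{2\lceil H/R\rceil}\,\frac{\mu d(|S|+|A|)H^8}{\epsilon^2}\Big).$$

**Theorem 9.** Under Assumption S, LR-TVI returns an $\epsilon$-optimal policy with probability at least $1-\delta$. It uses one round, and its sample complexity is
$$\tilde O\Big(\big(\mu^2d^2(|S|+|A|)+\mu^4d^4\big)\frac{H^5}{\epsilon^2}\Big).$$
The conclusion still holds if each matrix in Assumption S is only within $\epsilon/(72\mu dH)$, entrywise, of a $(d,\mu)$-regular matrix.

For comparison, [10, Theorem 8] with random anchors has leading term $\tilde O(\kappa^2\mu^3d^3(|S|+|A|)H^6/\epsilon^2)$, where $\kappa$ is the condition number. Under the stochastic reading, Theorem 9 removes the rollouts and saves a factor $\kappa^2\mu dH$ in this term. Its last sentence shows that the result does not rely on the exact algebraic rigidity of Proposition 6.

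### 7.1 Discussion of Optimality

Fix $d\ge2$, $\mu\ge\mu_0$ and $\epsilon\le1/32$, and let $H\ge2(R+2)$. Tabular value iteration uses one round and $\tilde O(n^2\,\mathrm{poly}(H))$ samples. Combined with Theorems 4 and 8, this shows that the $R$-round sample complexity under Assumption D is
$$n\min\{n,\,2^{\Theta(H/R)}\},$$
up to factors polynomial in $H$ and $\log n$. Hence the $H$ batches of LR-MCPI are necessary, up to a logarithmic factor, for any learner with $o(n^2)$ samples.

Under Assumption S, the one-round rate is tight in $n$, $H$ and $\epsilon$.

**Theorem 10.** Let $n\ge H\ge12$ and $\epsilon\le1/32$. There is a family of MDPs whose kernels have Tucker rank at most $(n,n,2)$, and in which every policy has $(2,\mu_0)$-regular $Q$ matrices with condition number $O(1)$. Any one-round learner that solves it to accuracy $\epsilon$ uses $\Omega(nH^5/\epsilon^2)$ samples.

The proof is in Appendix A. It follows that the factor $H^5$ for LR-EVI in [10, Theorem 9] cannot be improved without adaptive sampling either.

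### 7.2 Proof Sketch

Call a matrix *$\Lambda$-anchored* on $(S^\#,A^\#)$ if every row is a linear combination of the rows in $S^\#$, and every column is a linear combination of the columns in $A^\#$, with coefficients of $\ell_1$ norm at most $\Lambda$. The following two lemmas are proved in Appendix C.

**Lemma 11.** A fixed $(d,\mu)$-regular matrix is $\Lambda$-anchored on the random anchors with probability at least $1-2de^{-\iota}$.

**Lemma 12.** Let $Q$ be $\Lambda$-anchored. If $|\hat Q-Q|\le\eta$ on $\Omega$ and $|\hat Q-Q|\le\eta^\#$ on $\Omega^\#$, then $\|\bar Q-Q\|_\infty\le3\Lambda\eta+2\Lambda^2\eta^\#$.

For LR-BVI, we compare $\hat V_h$ with the value of the learned deterministic policy. Each step multiplies the error by $O(\Lambda^2)$ until the next round resets it.

For LR-TVI, the threshold keeps the credited advantage between zero and the true advantage of the chosen action. Some mixture of that action and $a_0$ earns exactly the credited amount. We compare $\hat V_h$ with the value of this mixture, which the learner never needs to know. The matrix estimation error is absorbed into the mixing probabilities. Only the sampling noise in column $a_0$ propagates, and it does so without amplification.

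## 8 Conclusion

When near-optimal deterministic policies have low-rank values, escaping the $|S||A|$ sample complexity takes a number of rounds nearly linear in $H$. When near-optimal stochastic policies have low-rank values, it takes one. We have not determined the constant in the exponent $\Theta(H/R)$ or the polynomial factors that accompany it. For the intermediate assumption that all deterministic policies have regular values, our lower bound covers only one round, and the trade-off for larger $R$ remains open.

## Appendix A: Proofs for the Lower Bounds

We check regularity with the following observation. Suppose $Q=FG^\top$, where $F,G\in\mathbb R^{n\times r}$ have rows of norm at most $C$ and satisfy $F^\top F,\,G^\top G\succeq cnI$. Then $Q$ has rank $r$, and its nonzero singular values lie in $[cn,C^2n]$. Moreover,
$$\|U_s\|_2^2=F_s(F^\top F)^{-1}F_s^\top\le C^2/(cn),$$
and similarly for $W$.

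For $r\le3$, it therefore suffices that $F$ and $G$ have bounded entries, and that each contains $\Omega(n)$ copies of every row of some $r\times r$ matrix whose determinant is bounded away from zero. We call such a factorization *balanced*.

**Proof of Lemma 3.** We use backward induction. At a seed step, the formula for $w_i$ is immediate. The formula for $p_i$ holds by definition if $j=1$. For $j>1$ it follows from the formula for $w_i$ at step $h_j+1=h_{j-1}-\ell$.

At a doubling step, put $\eta=2^{t-1-\ell}$. Let $v(a)=1+7\cdot\mathbb 1[a=x_{j-1}]$ for live actions and $v(a)=0$ for idle ones. For a live action, the Bellman equation gives
$$Q^*(w_i,a)=1+\eta\mathbb 1[i=x_j]+\mathbb 1[a=x_{j-1}]+7\eta\mathbb 1[i=x_j,\ a=x_{j-1}].$$
Hence, for every action,
$$Q^*(w_i,a)=\tfrac67+\big(\tfrac17+\eta\mathbb 1[i=x_j]\big)v(a).$$
The maximum is $2+8\eta\mathbb 1[i=x_j]$. It is attained at $x_{j-1}$, and every other action is worse by at least $1$. Pointer rows are constant in $a$, and their values are unchanged.

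Take action factors $(1,v(a))$. The state factors are $(V^*(p_i),0)$ for pointer states, $(\frac67,\frac17+\eta\mathbb 1[i=x_j])$ for work states, and $0$ for sinks. This factorization is balanced.

At all other steps, pointer rows are multiples of the all-ones vector, and work rows are multiples of the indicator of the live actions. The multipliers lie in $[1,6]$, and all but at most one of each kind are equal. These steps also have a balanced rank-two factorization and gap at least $1$. ∎

**Proof of Theorem 5.** Here mean rewards and values are in units of $1/4$. The states are $x$, a sink, and three groups $S_1,S_2,S_3$ of nearly equal size. The actions are $b$ and three such groups $A_1,A_2,A_3$.

We define two MDPs. Put $v_H=1$ in $M^+$ and $v_H=1-2^{3-H}$ in $M^-$, and let $v_h=v_{h+1}^2$. The tables below have rows $S_1,S_2,S_3,x$ and columns $A_1,A_2,A_3,b$. They describe step $1$, the steps $1<h<H$, and step $H$, respectively:
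$$\begin{pmatrix}w&\frac32&0&0\\0&1&0&0\\0&0&1&1\\0&0&0&0\end{pmatrix},\qquad
\begin{pmatrix}1&w&w&w\\0&1&w&1\\0&0&1&1\\1&1&1&\star\end{pmatrix},\qquad
\begin{pmatrix}1&1&1&1\\0&1&1&1\\0&0&1&1\\ \beta&\beta&\beta&\beta\end{pmatrix}.$$
The entries have the following meanings.

- A number: pay that amount and move to the sink.
- $w$: pay $0$ and move to $x$.
- $\star$: pay $1-v_{h+1}$, then move to $x$ with probability $v_{h+1}$ and to the sink otherwise.
- $\beta$: pay a Bernoulli reward with mean $1+v_H$ units and move to the sink.

The family consists of all relabelings of the states and actions of $M^\pm$.

We claim that every deterministic policy has $V_h^\pi(x)\in\{1,1+v_h\}$ for $h\ge2$. This holds at $h=H$. Suppose $V_{h+1}^\pi(x)=1+z$ with $z\in\{0,v_{h+1}\}$. Then the entries $w$ of $Q_h^\pi$ equal $1+z$, and the entry $\star$ equals $1+v_{h+1}z=1+z^2$. This proves the claim.

It also shows that, at the middle steps,
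$$\text{row}_4=\text{row}_1-z\,\text{row}_2+z^2\,\text{row}_3 .$$
At steps $1$ and $H$, the fourth row is a bounded multiple of the first. The upper left $3\times3$ block is always triangular with diagonal entries at least $1$. Hence every $Q_h^\pi$ has a balanced rank-three factorization.

We have $V_2^*(x)=1+v_2$, where $v_2=1$ in $M^+$ and $v_2\le e^{-2}<1/4$ in $M^-$. Consider a state of $S_1$ at step $1$. A $1/32$-optimal policy plays $A_1$ there with probability at least $3/4$ in $M^+$, and at most $1/2$ in $M^-$. So for every labeling, the learner's transcripts under $M^+$ and $M^-$ have total variation distance at least $0.8$.

The two MDPs differ only at the pair $(x,b)$ and in the terminal rewards at $x$. The latter are Bernoulli with parameters $\frac12$ and $\frac12-2^{1-H}$, and $\mathrm{kl}(\frac12-2^{1-H},\frac12)\le16\cdot4^{-H}$.

Now choose the labeling uniformly. The query list is independent of it. The list therefore contains $(x,b)$ with probability at most $T/n^2$, and has at most $T/n$ queries at $x$ in expectation. Pinsker's and Jensen's inequalities give
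$$0.8\le \frac T{n^2}+\sqrt{\frac{8T}{n4^H}},$$
which proves the theorem. ∎

**Proof of Theorem 10.** Put
$$q=1-\frac1{2H},\qquad \Delta=\frac{96\epsilon}{H^2}\le\frac1{4H},\qquad m=\lceil n/2\rceil .$$
Fix a set $A_0$ of $m$ actions. For each $h$, draw $b_h\in A_0$ independently and uniformly. Let $\theta_h(a)$ equal $\Delta$ at $b_h$, equal $0$ on the rest of $A_0$, and equal $-1/4$ outside $A_0$.

The states are $x$, a sink, and two groups $S_1,S_2$ of nearly equal size. Their labels are permuted uniformly at random. Every state except the sink pays $1$. The transitions are as follows, with all remaining probability going to the sink.

- States in $S_1$ are absorbing.
- A state in $S_2$ moves to a fixed state of $S_1$ with probability $\frac14+\theta_h(a)$.
- State $x$ stays at $x$ with probability $q+\theta_h(a)$.

Rewards and transitions are linear in $(1,\theta_h(a))$, which gives the Tucker rank. Let $L=H-h$ and $V=V_{h+1}^\pi(x)\in[0,L]$. The corresponding state factors of $Q_h^\pi$ are $(L+1,0)$ on $S_1$, $(1+L/4,L)$ on $S_2$, and $(1+qV,V)$ at $x$. For $L\ge1$, dividing by $L$ gives a balanced factorization. For $L=0$ there is a balanced factorization of rank one.

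Let $D_h=V_h^*(x)-V_h^\pi(x)$ and $u_h=1-\pi_h(b_h|x)$. We have
$$V_h^*(x)=1+(q+\Delta)V_{h+1}^*(x),\qquad V_h^\pi(x)\le1+(q+\Delta-\Delta u_h)V_{h+1}^\pi(x).$$
Subtracting gives $D_h\ge qD_{h+1}+\Delta u_hV_{h+1}^*(x)$.

Let $H'=\lfloor H/2\rfloor$. Since $q^H\ge1/2$, we have $V_{h+1}^*(x)\ge H/4$ for $h\le H'$. Hence $D_1\ge\frac{\Delta H}8\sum_{h\le H'}u_h$. An $\epsilon$-optimal policy thus has $\sum_{h\le H'}u_h\le H/12\le H'/4$, and a successful learner satisfies
$$\frac1{H'}\sum_{h\le H'}\mathbb E\,\hat\pi_h(b_h|x)\ge0.9\cdot\frac34>\frac23 .$$

Fix $h$, and condition on the query list, the labeling, and all $b_t$ with $t\ne h$. Let $T_h$ count the queries at step $h$, and let $T_{h,x}$ count those among them at $x$. Let $\mathbb P_b$ be the law of the answers when $b_h=b$, and let $\mathbb P_0$ be their law when $\theta_h=0$ on all of $A_0$.

A step-$h$ query with action $b$ contributes at most $6\Delta^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_b)$ if its state is in $S_2$, and at most $8H\Delta^2$ if its state is $x$. Other queries contribute nothing. Therefore
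$$\frac1m\sum_{b\in A_0}\mathbb E_b\,\hat\pi_h(b|x)\le\frac1m+\sqrt{\frac{(6T_h+8HT_{h,x})\Delta^2}{2m}} .$$
The list is independent of the labeling, so $\mathbb E\,T_{h,x}=\mathbb E\,T_h/n\le\mathbb E\,T_h/H$. Taking expectations and averaging over $h\le H'$ gives
$$\frac23\le\frac1m+\sqrt{\frac{7T\Delta^2}{mH'}} .$$
Hence $T\ge mH'/(28\Delta^2)=\Omega(nH^5/\epsilon^2)$. ∎

## Appendix B: Proofs of Propositions 6 and 7

**Proof of Proposition 6.** Given a policy $\pi$, consider the statewise mixture $(1-t)\pi^*+t\pi$. The $(d+1)$-minors of its $Q_h$ matrix are polynomials in $t$. For small $t\ge0$ the mixture is $\epsilon$-optimal, so these polynomials vanish on an interval. They therefore vanish at $t=1$.

The second claim uses Flanders' argument [4]. Let $B=P_h(x|\cdot,\cdot)$. Modify $\pi^*$ only at state $x$ and step $h+1$, by playing a suboptimal action with small probability. This shows that $Q_h^*-tB$ has rank at most $d$ for all small $t\ge0$. For vectors $u$ and $w$ orthogonal to the columns of $U$ and $W$ respectively,
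$$0=\det\big([U,u]^\top(Q_h^*-tB)[W,w]\big)=-t\det(\Sigma)\,u^\top Bw+O(t^2).$$
Thus $(I-UU^\top)B(I-WW^\top)=0$, which gives the stated form. ∎

**Proof of Proposition 7.** First, let $M$ be an affine matrix-valued function on $[0,1]^p$ whose rank is at most $d$ at every vertex. We show that its maximum rank $D$ is at most $2d$.

Choose a $D\times D$ minor $f$ that is not identically zero. Its degree is at most $D$. At each vertex the submatrix has corank at least $D-d$, so $f$ vanishes there to order at least $D-d$. The multiplicity Schwartz–Zippel lemma [3] states that, for a nonzero polynomial of degree at most $D$ and a finite set $Z$, the orders of vanishing over $Z^p$ sum to at most $D|Z|^{p-1}$. With $Z=\{0,1\}$, this gives $2^p(D-d)\le2^{p-1}D$, so $D\le2d$.

Now fix a policy at all steps except one step $t>h$. The matrix $Q_h^\pi$ is an affine function of $V_t^\pi$, which ranges over the box
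$$\prod_s\big[\min_aQ_t^\pi(s,a),\ \max_aQ_t^\pi(s,a)\big].$$
Deterministic choices of $\pi_t$ attain all vertices of this box. Allowing randomization at one more step therefore at most doubles the maximum rank. There are $H-h$ such steps.

For sharpness, let $m=2^{H-1}$ and $S=A=\{0,\dots,md-1\}$. At steps $2,\dots,H$, even actions send state $i$ to $\lfloor i/2\rfloor$, and odd actions send it to $\lceil i/2\rceil$. The only reward is $1$ at step $H$, paid if the destination is nonzero. The $Q$ matrices at these steps have at most two distinct columns, so their rank is at most $2\le d$.

Under a deterministic policy each step is a nondecreasing map on states, because $\lceil i/2\rceil\le\lfloor(i+1)/2\rfloor$. The composition sends $0$ to $0$ and $m$ to $1$. Hence $V_2^\pi(i)=\mathbb 1[i\ge j]$ on $\{0,\dots,m\}$, for some $j\in[m]$. Under the uniform policy each step halves the expected state, so $V_2^\pi(i)=i/m$ on this set.

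It remains to define step $1$. Partition the indices into sets $B_1,\dots,B_m$ of size $d$. Let $u_i=\mathbf 1+ce_i$ with $c>0$. These vectors form a basis of $\mathbb R^{md}$. Define
$$M_j=\frac{m+1-j}{(m+1)d}\sum_{i\in B_j}u_iu_i^\top\quad(j\in[m]),\qquad M_0=\mathbf 1\mathbf 1^\top,\qquad M_{m+1}=0 .$$
For small $c$ these matrices decrease entrywise. So $P_1(i|\cdot,\cdot)=M_i-M_{i+1}$, for $0\le i\le m$, defines a kernel. A deterministic policy has $Q_1^\pi=M_j$ for some $j\in[m]$, which has rank $d$. The uniform policy has $Q_1^\pi=\frac1m\sum_{j=1}^mM_j$, which is positive definite. ∎

## Appendix C: Proofs of Lemmas 11 and 12

**Proof of Lemma 11.** We follow the anchor sampling argument of [10, Lemma 10], but track coefficients instead of singular values. Let $U_\#$ consist of the $k$ sampled rows of $U$. For a uniform state $s$, the matrix $|S|U_s^\top U_s$ is positive semidefinite, has mean $I$, and has norm at most $\mu d$.

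By the matrix Chernoff bound [14], a sum of $k$ independent copies has least eigenvalue at least $k/2$, except with probability $de^{-k/(8\mu d)}\le de^{-\iota}$. On this event $U_\#$ has full column rank and $\|U_\#^\dagger\|_{op}\le\sqrt{2|S|/k}$. The vector $\lambda^\top=U_sU_\#^\dagger$ expresses row $s$ in terms of the sampled rows, and
$$\|\lambda\|_1\le\sqrt k\,\sqrt{\mu d/|S|}\,\sqrt{2|S|/k}=\Lambda .$$
Merging repeated rows does not increase this norm. The same argument applies to the columns. ∎

**Proof of Lemma 12.** Fix $s$. The true coefficient vector is feasible for the linear program and has objective at most $\eta+\Lambda\eta^\#$. The same bound therefore holds for $\hat\lambda_s$. It follows that
$$y=Q(s,\cdot)-\hat\lambda_s^\top Q(S^\#,\cdot)$$
is at most $2(\eta+\Lambda\eta^\#)$ in absolute value on $A^\#$.

Since $y$ lies in the row space of $Q$, its entries satisfy every linear relation that the columns of $Q$ satisfy. Hence $\|y\|_\infty\le2\Lambda(\eta+\Lambda\eta^\#)$. Replacing $Q(S^\#,\cdot)$ by $\hat Q(S^\#,\cdot)$ adds at most $\Lambda\eta$. ∎

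## Appendix D: Inductive Arguments for Theorems 8 and 9

Both proofs use two facts.

First, reveal the samples in the order in which the algorithm processes them. Each $\hat V_{h+1}$ is then fixed before the samples that are averaged against it. These samples give values $r+\hat V_{h+1}(s')$ in $[0,H]$. By Hoeffding's inequality [6], an average of at least $H^2\iota/y^2$ of them is within $y$ of its conditional mean, except with probability $2e^{-\iota}$.

Second, suppose a policy defined on the steps after $h$ loses at most $\epsilon$ from every state at each of those steps. Preceding it by a deterministic optimal policy gives an $\epsilon$-optimal policy.

**Proof of Theorem 8.** Set
$$L=\lceil H/R\rceil,\qquad\gamma=\frac{\epsilon}{2H^2(10\Lambda^2)^L},\qquad N=N^\#=\Big\lceil\frac{H^2\iota}{\gamma^2}\Big\rceil .$$
Let $G_h=r_h+P_hV_{h+1}^{\hat\pi}$. This matrix is independent of the anchors at step $h$. By Lemma 11 and a union bound, with probability at least $1-\delta$, every sample average is within $\gamma$ of its conditional mean and every $G_h$ that is regular is $\Lambda$-anchored. We work on this event.

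We show by backward induction that $V_h^*-V_h^{\hat\pi}\le(H-h+1)\epsilon/H$. We also show that, if $h$ is the $j$th step processed in its segment, then
$$\|\hat V_h-V_h^{\hat\pi}\|_\infty\le\|\bar Q_h-G_h\|_\infty\le(10\Lambda^2)^jH\gamma. \tag{1}$$

The input to step $h$ satisfies $\|\hat V_{h+1}-V_{h+1}^{\hat\pi}\|_\infty\le(10\Lambda^2)^{j-1}H\gamma$. For $j>1$ this is (1) at step $h+1$. For $j=1$ it holds because the fresh policy evaluation adds at most $\gamma$ of error per step. Hence $|\hat Q_h-G_h|\le2(10\Lambda^2)^{j-1}H\gamma$ on $\Omega_h$.

By the induction hypothesis and Assumption D, the matrix $G_h$ is regular. Lemma 12 now gives the second inequality in (1). The first follows from $V_h^{\hat\pi}(s)=G_h(s,\hat a(s))\in[0,H-h+1]$.

The right side of (1) is at most $\epsilon/(2H)$. So $V_h^{\hat\pi}(s)\ge\max_aG_h(s,a)-\epsilon/H$, which completes the induction. The number of samples is at most $\big(Hk(|S|+|A|)+H^2|S|\big)N$. ∎

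**Proof of Theorem 9.** Set
$$\tau=\frac\epsilon{2H},\qquad\gamma=\frac{\tau}{18\Lambda^2}=\frac{\epsilon}{72\mu dH},\qquad N^\#=\Big\lceil\frac{11H^2\iota}{\gamma^2}\Big\rceil,\qquad N=\Big\lceil\frac{N^\#}{\Lambda^2}\Big\rceil .$$
The number of samples is at most $H\big((|S|+k^2)N^\#+k(|S|+|A|)N\big)$, which is the stated bound. Let $\mathcal E$ be the event that all averages of $N^\#$ samples are within $\gamma$ of their conditional means, and all other averages are within $\Lambda\gamma$.

Write $r_h^0$ and $P_h^0$ for the mean reward and kernel of action $a_0$. Define
$$b_h=\hat V_h-\hat Q_h(\cdot,a_0)\ge0,\qquad\tilde V_h=r_h^0+P_h^0\tilde V_{h+1}+b_h,\qquad\tilde V_{H+1}=0,$$
and let $G_h=r_h+P_h\tilde V_{h+1}$.

*Part 1: $\hat V$ is close to $\tilde V$.* Let $\zeta_t=\hat Q_t(\cdot,a_0)-r_t^0-P_t^0\hat V_{t+1}$. The terms $b_t$ cancel in the difference, leaving
$$\hat V_t-\tilde V_t=\zeta_t+P_t^0(\hat V_{t+1}-\tilde V_{t+1}).$$
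Fix $(h,s)$. Let $\rho_t$ be the law of the state at step $t$ when $a_0$ is played from $(h,s)$ onward. Then
$$\hat V_h(s)-\tilde V_h(s)=\sum_{t=h}^H\langle\rho_t,\zeta_t\rangle .$$
Reveal the samples one at a time in decreasing order of $t$. The right side is then a sum of martingale differences bounded by $H/N^\#$.

Put $g_t=P_t^0\hat V_{t+1}$. Since $\rho_t(x)^2\le\rho_t(x)$, the conditional variances sum to at most
$$\frac1{N^\#}\Big(\frac H4+\sum_{t=h}^H\big\langle\rho_t,\ P_t^0\hat V_{t+1}^2-g_t^2\big\rangle\Big).$$
We bound this by a total variance argument in the style of [1]. On $\mathcal E$ we have $\hat V_t\ge\hat Q_t(\cdot,a_0)\ge g_t-1$. As $\hat V_t$ and $g_t$ lie in $[0,H]$, this gives $\hat V_t^2-g_t^2\le2H(\hat V_t-g_t+1)$. Using $\rho_tP_t^0=\rho_{t+1}$ and telescoping,
$$\sum_{t=h}^H\big\langle\rho_t,P_t^0\hat V_{t+1}^2-g_t^2\big\rangle\le\sum_{t=h}^H\big\langle\rho_t,\hat V_t^2-g_t^2\big\rangle\le2H\big(\hat V_h(s)+H\big)\le4H^2 .$$
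So on $\mathcal E$ the total conditional variance is at most $v=5H^2/N^\#$.

Freedman's inequality [5] concerns a martingale with increments bounded by $B$. The probability that its absolute value is at least $\gamma$ while its total conditional variance is at most $v$ is at most $2\exp(-\gamma^2/(2v+2B\gamma/3))$. Here this is at most $2e^{-\iota}$.

The matrix $G_h$ depends only on anchors and samples from later steps. Whenever it is within $\gamma$ of a regular matrix, fix one such matrix $G_h'$ before revealing the anchors at step $h$. By Lemma 11 and a union bound, the following hold together with probability at least $1-\delta$:

- the event $\mathcal E$ occurs;
- $\|\hat V_h-\tilde V_h\|_\infty\le\gamma$ for all $h$;
- every $G_h'$ that is defined is $\Lambda$-anchored.

*Part 2: $\tilde V$ is the value of a near-optimal policy.* On this event, we construct a stochastic policy $\tilde\pi$ backwards so that, at every step $t$,
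$$V_t^{\tilde\pi}=\tilde V_t,\qquad V_t^*-2\tau(H-t+1)\le\tilde V_t\le V_t^{\hat\pi}. \tag{2}$$
Suppose this has been done for all $t>h$. Then $G_h$ is the $Q_h$ matrix of an $\epsilon$-optimal policy, so $G_h'$ is defined.

We have $|\hat Q_h-G_h'|\le3\gamma$ on $\Omega_h^\#$ and $|\hat Q_h-G_h'|\le3\Lambda\gamma$ on $\Omega_h$. Lemma 12 gives
$$\|\bar Q_h-G_h\|_\infty\le15\Lambda^2\gamma+\gamma\le16\Lambda^2\gamma .$$
Also $|\hat Q_h(s,a_0)-G_h(s,a_0)|\le2\gamma$. Hence, for all $s$ and $a$,
$$\Big|\big(\bar Q_h(s,a)-\hat Q_h(s,a_0)\big)-\big(G_h(s,a)-G_h(s,a_0)\big)\Big|\le\tau. \tag{3}$$

The clipping in Step 3(b) has no effect, because $\bar Q_h-\tau\le G_h\le H-h+1$ and $\hat Q_h\ge0$. Thus
$$b_h(s)=\big(\bar Q_h(s,\hat a(s))-\hat Q_h(s,a_0)-\tau\big)_+,\qquad\tilde V_h(s)=G_h(s,a_0)+b_h(s).$$
The algorithm takes $\hat\pi_h(s)=a_0$ if $b_h(s)=0$, and $\hat\pi_h(s)=\hat a(s)$ otherwise. In both cases, (3) yields
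$$G_h(s,a_0)\le\tilde V_h(s)\le G_h(s,\hat\pi_h(s)),\qquad\tilde V_h(s)\ge\max_aG_h(s,a)-2\tau .$$

By the first pair of inequalities, some mixture $\tilde\pi_h(s)$ of $a_0$ and $\hat\pi_h(s)$ has value exactly $\tilde V_h(s)$. Since $\tilde V_{h+1}\le V_{h+1}^{\hat\pi}$, we also get $\tilde V_h\le V_h^{\hat\pi}$. The last inequality and $G_h\ge Q_h^*-2\tau(H-h)$ give the lower bound in (2).

This completes the induction. Since $2\tau H=\epsilon$, the policy $\hat\pi$ is $\epsilon$-optimal. ∎
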